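# Expanders and Slow Mann Iterations in Banach Spaces with Almost Quadratic Moduli

Claude

*Autonomous unpublished manuscript*

**Abstract:** For every nondecreasing unbounded function $\omega\ge1$, we construct a 2-uniformly convex Banach space with modulus of smoothness $O(t^2\omega(1/t))$ that coarsely contains every sequence of finite connected graphs with bounded degree and girth tending to infinity. In particular it contains expanders, although its $n$-dimensional subspaces are $O(\sqrt{\omega(n)})$-Euclidean. This is optimal, because a bounded $\omega$ forces the space to be isomorphic to a Hilbert space. As a consequence, only quadratic bounds on both moduli can guarantee that the Lyapunov functional of projection methods is uniformly equivalent to a Hilbert distance on the unit ball, or that the Mann iteration for a model variational inequality on expanders keeps its linear rate.

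**Keywords:** uniform convexity; uniform smoothness; Lyapunov functional; Mann iteration; expanders

**Classification:** AMS(2020) 46B20; 46B85; 47J25

## 1 Introduction and preliminaries

All Banach spaces in this paper are real. Let $X$ be uniformly convex and uniformly smooth, let $J:X\to X^*$ be its normalized duality mapping, and put
$$V_2(x,y)=\|x\|^2-2\langle Jx,y\rangle+\|y\|^2 .$$
For a nonempty closed convex set $C$, the generalized projection $\pi_C$ sends $Jx$ to the minimizer of $V_2(x,\cdot)$ on $C$ [1]. Given $T:C\to X^*$, the variational inequality asks for $x\in C$ with
$$\langle Tx,y-x\rangle\ge0,\qquad \forall\, y\in C. \tag{1}$$
When $J-\beta T$ is compact, Fan [2] studied the Mann iteration
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\pi_C(Jx_n-\beta Tx_n),\qquad 0<\inf\alpha_n\le\sup\alpha_n<1. \tag{2}$$
Gao and Zhou [3] added a shrinking projection step in order to replace compactness by continuity.

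Such arguments follow a Hilbert space proof and treat $V_2$ as a squared distance. This cannot be done literally. For example, [3, Lemma 3] asserts that $V_2(\cdot,y)$ is convex. Replacing $y$ by $ty$ and letting $t\to\pm\infty$ shows that $J$ is then affine, so that $X$ is a Hilbert space. It is therefore natural to ask how much Hilbert geometry the usual hypotheses do supply. We consider two weak requirements. The first allows a nonlinear change of variables.

**(H)** There is a map $U$ from the unit ball $B_X$ into a Hilbert space such that $V_2(x_n,y_n)\to0$ if and only if $\|Ux_n-Uy_n\|\to0$.

By [4], this says that $B_X$ embeds uniformly into a Hilbert space. It holds in $L_p$, $1<p<\infty$, through the Mazur map, and in uniformly convex spaces with an unconditional basis [5].

The second requirement concerns rates. Fix finite connected 6-regular graphs $G_1,G_2,\dots$ whose girths (lengths of shortest cycles) tend to infinity, and whose averaging operators $(Ax)(v)=\frac16\sum_{w\sim v}x(w)$ have second largest eigenvalue at most a fixed $\lambda<1$. Such *expanders* exist [6]. Let $E(X)$ be the space of square summable $X$-valued functions on $\bigsqcup_kG_k$ with sum zero on each $G_k$. In this uniformly convex and uniformly smooth space take $C=E(X)$, $\beta=1$ and $T=J-JA$. Then $0$ is the only solution of (1), and (2) becomes
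$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nAx_n. \tag{3}$$
These iterates always converge strongly to $0$, because they do so on each $G_k$ and $\|A\|\le1$. We use this problem only to test rates, and do not impose the sign conditions of [2, 3] on it.

**(R)** For every $x_1\in E(X)$, the sequence (3) converges to $0$ at a linear (geometric) rate.

This holds in Hilbert spaces and, by interpolation, in $L_p$; see [7] for the general theory. Recall the moduli
$$\delta_X(t)=\inf\{1-\|x\|:\ \|x\pm h\|\le1,\ \|h\|=t/2\},$$
$$\rho_X(t)=\sup\{\tfrac12(\|x+h\|+\|x-h\|)-1:\ \|x\|=1,\ \|h\|=t\}.$$
The space is *2-uniformly convex* if $\delta_X(t)\ge ct^2$ for some $c>0$, and *2-uniformly smooth* if $\rho_X(t)=O(t^2)$. If both conditions hold, (H) and (R) follow from a classical result.

**Theorem 1** [8, 9] A 2-uniformly convex and 2-uniformly smooth Banach space is isomorphic to a Hilbert space.

It was long unknown whether uniform convexity alone suffices; see [7, 10]. The recent preprint [11] uses expanders of large girth to construct a super-reflexive space whose sphere does not embed uniformly into Hilbert space. See also the discussion in [12] of an example of Cheng and Wang that contains expanders coarsely. Thus the existence of some uniformly convex counterexample is not new here. However, methods for (1) often assume more, such as 2-uniform convexity [13], and a wide range of hypotheses lies between uniform convexity and Theorem 1.

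**Question** How close to quadratic must the moduli be in order to guarantee (H) or (R)?

We show that both must be quadratic up to constant factors. An unbounded loss in either modulus admits a counterexample, however slowly the loss grows. No unbounded estimate for the Euclidean distortion of finite-dimensional subspaces suffices either. To our knowledge, neither fact was known.

The construction borrows several ideas. The quadratic forms on trees are matrix versions of those behind Haagerup's kernel $r^{d(v,w)}$ [14] and the representations of Pytlik and Szwarc [15]. Nearly symmetric nilpotent matrices come from the unboundedness of triangular truncation; compare [16]. We obtain sparse minimizers from an $\ell_1$ penalty, as in [17], and assemble a coarse embedding from maps at single scales, as in [18].

We write $|\cdot|$ for Euclidean norms and
$$\Delta f(x,h)=\tfrac12\big(f(x+h)+f(x-h)\big)-f(x).$$
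A function is called *2-homogeneous* if $f(tx)=t^2f(x)$ for all real $t$. Graphs are finite, simple and connected. They are identified with their vertex sets and carry the path metric $d$. A sequence of graphs *embeds coarsely* into $X$ if there are uniformly Lipschitz maps $\Psi_k$ from these graphs into $X$, and a function $\chi(s)\to\infty$ independent of $k$, such that $\|\Psi_k(v)-\Psi_k(w)\|\ge\chi(d(v,w))$.

We use the following facts, in which $L$ is an absolute constant.

(i) $\rho_{X^*}(t)=\sup_{0\le s\le2}\big(ts/2-\delta_X(s)\big)$. Hence $X$ is 2-uniformly convex if and only if $X^*$ is 2-uniformly smooth [19, §1.e].

(ii) If $\dim X\ge2$, then $\rho_X$ is nondecreasing, $\sqrt{1+t^2}-1\le\rho_X(t)\le t$, and $\rho_X(s)/s^2\le L\rho_X(t)/t^2$ for $0<t\le s$ [19, §1.e].

(iii) The bound $\delta_X(t)\ge ct^2$ is equivalent to $\Delta\|\cdot\|^2(x,h)\ge c'\|h\|^2$ for all $x,h$. Each constant can be chosen in terms of the other alone [20].

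(iv) In a uniformly convex and uniformly smooth space, $J$ and $J^{-1}$ are uniformly continuous on bounded sets. For bounded sequences, $V_2(x_n,y_n)\to0$ if and only if $\|x_n-y_n\|\to0$ [1, 4].

(v) Suppose that all $n$-tuples in an $n$-dimensional space satisfy
$$a^{-2}\sum\|x_j\|^2\le\mathbb E\Big\|\sum\pm x_j\Big\|^2\le b^2\sum\|x_j\|^2,$$
where the signs are independent and uniform. Then its Banach–Mazur distance from $\ell_2^n$ is at most $Lab$ [8, 21].

**Lemma 1** For $0<r<1$ and $\varepsilon>0$ there are an integer $N$, a real $N\times N$ matrix $Z$ and a unit vector $\xi\in\mathbb R^N$ such that
$$Z^N=0,\qquad \|Z\|\le r,\qquad \|Z-Z^{\mathsf T}\|\le\varepsilon,\qquad \langle Z\xi,\xi\rangle\ge r-\varepsilon .$$

**Proof** Let $Z_0$ have entries $1/(j-i)$ for $j>i$ and $0$ otherwise. Hilbert's inequality gives $\|Z_0-Z_0^{\mathsf T}\|\le\pi$. The symmetric part of $Z_0$ has nonnegative entries, so its norm $\mu$ is an eigenvalue. Let $\xi$ be a corresponding unit eigenvector. Testing on a constant vector gives $\mu\ge\sum_{k<N}(N-k)/(Nk)$, which tends to infinity with $N$. For large $N$, take $Z=rZ_0/(\mu+\pi/2)$. ∎

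**Lemma 2** Let $q$ be a quadratic form on a finite-dimensional space.

(a) Suppose that $q$ is positive definite and $g$ is 2-homogeneous. Assume that, whenever $q(x)=q(h)=1$, the function $t\mapsto g(x+th)$ extends from $(-\gamma,\gamma)$ to a holomorphic function on $|z|<\gamma$ bounded by $B$. Then $|\Delta g(x,h)|\le B\gamma^{-2}q(h)$ for all $x,h$.

(b) Let $p,p'$ be quadratic forms with $|p|,|p'|\le q$. Put $g=pp'/q$, with $g=0$ where $q=0$. Then $|\Delta g(x,h)|\le96\,q(h)$.

**Proof** (a) By Cauchy's estimate and homogeneity, the second derivative of $t\mapsto g(x+th)$ has modulus at most $2B\gamma^{-2}q(h)$ wherever $x+th\ne0$. On a line through $0$ this function is a quadratic polynomial, so the bound holds on the whole line. Integrating twice proves (a).

(b) The forms $q\pm p$ and $q\pm p'$ are nonnegative and vanish on the kernel of $q$. Passing to the quotient, we may assume that $q$ is positive definite. If $q(x)=q(h)=1$ and $|z|<1/4$, then $|q(x+zh)|\ge7/16$, while $|p(x+zh)|$ and $|p'(x+zh)|$ are at most $25/16$. Apply (a) with $B=6$. ∎

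The next lemma turns a function that behaves well only on sparse vectors into a norm. Let $\Sigma_j$ be the set of vectors with at most $j$ nonzero coordinates.

**Lemma 3** Let $\Lambda\ge1$, $0<\tau\le1/2$ and $m_0\in\mathbb N$. There is an integer $m\ge m_0$ with the following property. Let $I$ be a finite set, and let $F:\mathbb R^I\to\mathbb R$ be continuous and 2-homogeneous. Suppose that
$$\Lambda^{-1}|h|^2\le F(h)\le\Lambda|h|^2,\qquad \tfrac12F(h)\le\Delta F(x,h)\le2F(h) \tag{4}$$
whenever $x$ and $h$ are supported in a common set of at most $m$ points. Then $\mathbb R^I$ has a norm such that $\frac14F\le\|\cdot\|^2\le4F$ on $\Sigma_{m_0}$, and whose moduli satisfy
$$\delta(t)\ge\frac{t^2}{800},\qquad \rho(t)\le72\Lambda^2t^2\quad(t>0),\qquad \rho(t)\le110\,t^2\quad(t\ge\tau). \tag{5}$$

**Proof** Put $R=4\sqrt\Lambda$, $\mathcal B=\{x:|x|\le R\}$ and $K=\lceil4\Lambda^2\rceil$. For $k=1,\dots,K$ choose successively
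$$s_k=\frac{\tau^2}{2R\sqrt{2m_{k-1}}},\qquad\text{an integer }\ m_k\ge\max\{m_{k-1},(6\Lambda R/s_k)^2\}.$$
Set $m=3m_K$. By (4), $\sqrt F$ is a norm on every coordinate subspace of dimension at most $m$. Define
$$\Phi_k(x)=\min_{y\in\Sigma_m}\big\{F(y)+\Lambda|x-y|^2+s_k\|y\|_1\big\}\qquad(1\le k\le K),$$
$$P_k(x)=\min_{y\in\Sigma_{2m_k}}\big\{F(y)+\Lambda|x-y|^2\big\}\qquad(0\le k\le K).$$
Let $\Phi$ and $P$ be their averages over $1\le k\le K$.

The function $\Phi$ is even and vanishes at $0$. It is continuous, since each $\Phi_k-\Lambda|\cdot|^2$ is finite and concave. The $P_k$ are 2-homogeneous, and
$$|x|^2/(2\Lambda)\le P_k(x)\le\Lambda|x|^2. \tag{6}$$
Comparison with $y=0$ shows that every minimizer in either problem satisfies $|x-y|\le|x|$ and $|y|\le2|x|$.

1) *For $x\in\mathcal B$, every minimizer $y$ for $\Phi_k(x)$ lies in $\Sigma_{m_k}$.*

Suppose that $y$ has $j$ nonzero coordinates. Replace $y$ by $y-t\operatorname{sgn}y$ with $t>0$ small. The last term decreases by $ts_kj$. The first two increase by at most $2t\Lambda\sqrt j\,(|y|+|x-y|)+O(t^2)$. Hence $s_kj\le6\Lambda R\sqrt j$, and so $j\le m_k$.

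2) *If $x\pm h\in\mathcal B$, then*
$$\tfrac12P(h)\le\Delta\Phi(x,h)\le\min\{3P(h)+\tau^2,\ 2\Lambda^2P(h)\}. \tag{7}$$

Write minimizers for $\Phi_k(x\pm h)$ as $y\pm z$. By 1), the vectors $y,z$ are supported in a common set of at most $2m_k$ points. Use $y$ as a competitor for $\Phi_k(x)$. Then (4) and the convexity of $\|\cdot\|_1$ give
$$\Delta\Phi_k(x,h)\ge\tfrac12F(z)+\Lambda|h-z|^2\ge\tfrac12P_k(h).$$

For the upper bounds, note that $x,h\in\mathcal B$. Let $y$ now be a minimizer for $\Phi_k(x)$, and let $z\in\Sigma_{2m_{k-1}}$. The competitors $y\pm z$ give
$$\Delta\Phi_k(x,h)\le2F(z)+\Lambda|h-z|^2+s_k\|z\|_1 .$$
For $z=0$ the right side is at most $2\Lambda^2P(h)$, by (6). For a minimizer $z$ of $P_{k-1}(h)$ it is at most $2P_{k-1}(h)+\tau^2$, because $\|z\|_1\le2R\sqrt{2m_{k-1}}$. Finally, by (6),
$$\frac1K\sum_{k=1}^KP_{k-1}\le P+\frac{P_0}K\le\frac32P .$$
This proves (7).

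3) *Definition of the norm.*

By (7), $\Phi$ is convex on $\mathcal B$ and satisfies $P/2\le\Phi\le3P+\tau^2$ there. By (6), the set $\{x\in\mathcal B:\Phi(x)\le1\}$ lies in $\frac12\mathcal B$. Let $\|\cdot\|$ be the norm with this unit ball. On its unit sphere $\Phi=1$, so
$$\tfrac14\|x\|^2\le P(x)\le2\|x\|^2\qquad\text{for all }x. \tag{8}$$
For $x\in\Sigma_{m_0}$ and $y\in\Sigma_{2m_k}$ we have $F(x)\le2F(y)+2\Lambda|x-y|^2$. Hence $F/2\le P\le F$ on $\Sigma_{m_0}$, and (8) gives the stated comparison with $F$.

4) *The modulus of convexity.*

By (7) and (8), $\Phi\le25$ on the ball of radius $2$ of the new norm. Convexity along rays gives $1-\Phi(x)\le25(1-\|x\|)$ for $\|x\|\le1$. If $\|x\pm h\|\le1$ and $\|h\|=t/2$, then $1-\Phi(x)\ge P(h)/2\ge t^2/32$. Thus $\delta(t)\ge t^2/800$.

5) *The modulus of smoothness.*

For $t>1/3$ we have $\rho(t)\le t\le3t^2$. Let $\|x\|=1$ and $\|h\|=t\le1/3$, and let $\psi$ be a subgradient of $\Phi|_{\mathcal B}$ at $x$. Then $\|\psi\|=\psi(x)\ge1$. Hence $h=ax+h'$ with $|a|\le t$, $\psi(h')=0$ and $\|h'\|\le2t$. We can therefore write
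$$x\pm h=(1\pm a)(x+z_\pm),\qquad \psi(z_\pm)=0,\qquad \|z_\pm\|\le3t .$$
For $z=z_+$ or $z=z_-$, both $\Phi(x+z)$ and $\Phi(x-z)$ are at least $1$. Consequently
$$\|x+z\|\le\Phi(x+z)\le1+2\Delta\Phi(x,z).$$
By (7) and (8), $\rho(t)\le\min\{108t^2+2\tau^2,\,72\Lambda^2t^2\}$. This proves (5). ∎

## 2 Main results

**Theorem 2** There is an absolute constant $K_0$ with the following property. For every nondecreasing unbounded $\omega:[1,\infty)\to[1,\infty)$ there is a separable, uniformly convex and uniformly smooth Banach space $X$ such that:

(a) $\delta_X(t)\ge t^2/K_0$ for $0<t\le2$, and $\rho_X(t)\le K_0t^2\omega(1/t)$ for $0<t\le1$.

(b) Every $n$-dimensional subspace of $X$ is within Banach–Mazur distance $K_0\sqrt{\omega(n)}$ of $\ell_2^n$.

(c) For all $D\in\mathbb N$ and $0<\sigma<1$ there are $N$ and $g_0$ such that every graph $G$ with degrees at most $D$ and girth at least $g_0$ admits a map $\varphi:G\to B_X$ with
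$$\|\varphi(v)-\varphi(w)\|\le\sigma\ \text{ if }d(v,w)=1,\qquad \|\varphi(v)-\varphi(w)\|\ge\tfrac15\ \text{ if }d(v,w)\ge N. \tag{9}$$

(d) Every sequence of graphs with bounded degree and girth tending to infinity embeds coarsely into $X$ and into $X^*$.

**Proof** Replacing $\omega(s)$ by $\min\{\omega(s),\sqrt s\}$, we may assume that $\omega(s)\le\sqrt s$. In steps 1)–5), $D$ and $\sigma$ are fixed and all graphs have degrees at most $D$. Put
$$\kappa=\sigma^2/3,\qquad r=1-\kappa,\qquad \varepsilon=10^{-8}\kappa^5,\qquad \eta=4\varepsilon/\kappa^2,$$
and take $N,Z,\xi$ from Lemma 1.

1) *We define a function $f^\ell$ on every graph.*

Let $x:G\to\mathbb R^N$. For a vertex $v$ and an oriented edge $e=(v,w)$, with reverse $\bar e=(w,v)$, set
$$s_v=\sum_uZ^{d(u,v)}x_u,\qquad a_e=\sum_{u:\ d(u,w)=d(u,v)+1}Z^{d(u,v)}x_u .$$
Since $Z^N=0$, only vertices $u$ with $d(u,v)<N$ contribute. Define the quadratic forms
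$$p_e=|a_e|^2-|Za_e|^2,\qquad c_e=-|Za_e|^2-|Za_{\bar e}|^2-2\langle a_e,Za_{\bar e}\rangle,$$
$$b_e=c_e-c_{\bar e}=2\langle(Z-Z^{\mathsf T})a_e,a_{\bar e}\rangle .$$
They satisfy
$$\kappa|a_e|^2\le p_e\le|a_e|^2,\qquad |c_e|\le2\kappa^{-1}(p_e+p_{\bar e}),\qquad |b_e|\le2\varepsilon|a_e||a_{\bar e}|. \tag{10}$$

Let $1\le\ell\le\infty$. Let $W_e^\ell$ be the sum of $p_{e'}$ over the oriented edges $e'$ for which some shortest path of length at most $\ell$ begins with $e'$ and ends with $e$. This includes $e'=e$. Put
$$f^\ell(x)=\sum_v|s_v|^2+\sum_e\frac{W_{\bar e}^\ell}{W_e^\ell+W_{\bar e}^\ell}\,c_e . \tag{11}$$
The second sum runs over all oriented edges, and a term with zero denominator is taken to be $0$. By (10), $f^\ell$ is continuous and 2-homogeneous.

We write $\xi_v$ for the function equal to $\xi$ at $v$ and to $0$ elsewhere.

2) *On a tree, the choices of a root give nearly equal Euclidean norms.*

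Let $G$ be a tree with a root $o$, and write $e\to o$ if $e$ points towards $o$. For $e=(v,w)$ we have $s_v=a_e+Za_{\bar e}$, and hence $c_e=p_e-|s_v|^2$. Each $v\ne o$ is the tail of exactly one edge pointing towards $o$. Therefore
$$q_o(x):=|s_o|^2+\sum_{e\to o}p_e=\sum_v|s_v|^2+\sum_{e\to o}c_e . \tag{12}$$
In particular, $q_w-q_v=b_e$ for $e=(v,w)$.

Put $y_o=s_o$, and put $y_v=a_e$ when $e\to o$ has tail $v$. Then $\kappa|y|^2\le q_o(x)\le|y|^2$. Moreover $x=y-\mathcal Zy$, where $(\mathcal Zy)_v$ is the sum of $Zy_u$ over the children $u$ of $v$. Since $\|\mathcal Z\|\le\sqrt D$ and $\mathcal Z^N=0$, there is $\Lambda_0\ge1$, depending only on $D$ and $\sigma$, such that
$$\Lambda_0^{-1}|x|^2\le q_o(x)\le\Lambda_0|x|^2. \tag{13}$$
Telescoping along the path from $v$ to $w$ also gives
$$q_v(\xi_v)=1,\qquad q_w(\xi_v-\xi_w)=2-2\langle Z^{d(v,w)}\xi,\xi\rangle. \tag{14}$$

Now let $e_1,\dots,e_k$ be a simple path leaving $o$. Put $z_i=a_{\bar e_i}$ and $z_i'=a_{e_i}$, with $z_0=s_o$ and $z_0'=0$. Computing $s_v$ at the tail of $e_i$ in two ways yields
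$$z_i'=z_{i-1}+Zz_{i-1}'-Zz_i .$$
Taking $\ell_2$ norms over $i$, we obtain $|z'|\le2|z|/\kappa$. Also $|z|^2\le q_o(x)/\kappa$. By (10),
$$\sum_{i=1}^k|b_{e_i}(x)|\le\eta\,q_o(x). \tag{15}$$
Consequently $|q_v-q_o|\le\eta q_o$ for every vertex $v$.

We also extend the forms complex bilinearly to complex $x$. The same proof gives (15) in that case, with $\hat q_o(x)=q_o(\operatorname{Re}x)+q_o(\operatorname{Im}x)$ on the right side.

3) *On a tree, for every root $o$ and all $x,h$,*
$$|\Delta f^\infty(x,h)-q_o(h)|\le\tfrac1{10}\,q_o(h). \tag{16}$$

Write $W_e=W_e^\infty$ and $M_e=W_e+W_{\bar e}$. For $e=(v,w)$ we have $M_e\le q_v+q_w$ and
$$q_w\le M_e+|s_w|^2\le M_e+2|a_e|^2+2|a_{\bar e}|^2\le3M_e/\kappa .$$
Since $\eta\le1/2$, it follows that
$$\kappa q_o/6\le M_e\le3q_o. \tag{17}$$
By (11) and (12),
$$g:=f^\infty-q_o=\sum_{\bar e\to o}\frac{W_{\bar e}\,b_e}{M_e}.$$
Here $W_{\bar e}$ is the sum of $p_{e'}$ over those $e'\to o$ whose path to $o$ contains $\bar e$. Exchanging the order of summation and applying (15), we get, also for complex $x$,
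$$\sum_{\bar e\to o}|W_{\bar e}(x)\,b_e(x)|\le\eta\,\hat q_o(x)\sum_{e'\to o}|p_{e'}(x)|\le\eta\,\hat q_o(x)^2 .$$

Let $x,h$ be real with $q_o(x)=q_o(h)=1$, and let $z\in\mathbb C$ with $|z|<\kappa/108$. By (17),
$$|M_e(x+zh)|\ge\kappa/6-9|z|\ge\kappa/12 .$$
Also $\hat q_o(x+zh)\le4$. Thus $g(x+zh)$ is holomorphic in this disc and bounded by $192\eta/\kappa$. Since $192\cdot108^2\,\eta/\kappa^3<1/10$, Lemma 2(a) proves (16).

4) *Put $\Lambda=2\Lambda_0$. For every $m\ge2$, each graph of sufficiently large girth carries a function $F$ satisfying (4).*

Let $\ell_j=4^jN$ for $1\le j\le\nu$, where $\nu$ is chosen below. Suppose that $G$ has girth at least $g_0=4\ell_\nu+1$, and put
$$F=\frac1\nu\sum_{j=1}^\nu f^{\ell_j}.$$
Fix a nonempty set $S$ of at most $m$ vertices, and consider only functions supported in $S$. Call a scale $\ell=\ell_j$ *good* if no distance between points of $S$ lies in $(\ell/2,2\ell]$. These intervals are disjoint, so at most $m^2$ scales fail to be good.

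Let $\ell$ be good. Then $d(v,w)\le\ell/2$ is an equivalence relation on $S$. For each class $S_i$, choose $o_i\in S_i$ and let $\Gamma_i$ be the ball of radius $\ell$ about $o_i$. By the girth assumption, $\Gamma_i$ is a tree, and its simple paths are the unique shortest paths in $G$ between their endpoints.

The $N$-neighbourhood $S_i'$ of $S_i$ lies in $\Gamma_i$ and has diameter at most $\ell$. Distinct sets $S_i'$ are more than $\ell$ apart. The quantities $s_v$, $a_e$ and $c_e$ vanish unless the vertex or edge lies in some $S_i'$. Within $S_i'$, these quantities agree with those of $x|_{S_i}$ on the tree $\Gamma_i$, and $W_e^\ell$ agrees with the corresponding $W_e^\infty$. Hence
$$f^\ell(x)=\sum_if^\infty_{\Gamma_i}(x|_{S_i}).$$
Put $Q^\ell(h)=\sum_iq_{o_i}(h|_{S_i})$. This form satisfies the bounds (13), and (16) gives
$$|\Delta f^\ell(x,h)-Q^\ell(h)|\le\tfrac1{10}Q^\ell(h).$$

For an arbitrary scale, apply Lemma 2(b) to each term of the second sum in (11), using (10). The number of vertices and edges within distance $N$ of $S$ is bounded in terms of $m,D,N$. Each of $|a_e(h)|^2$ and $|s_v(h)|^2$ is at most $m|h|^2$. Therefore
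$$|\Delta f^\ell(x,h)|\le\Lambda_1|h|^2,$$
where $\Lambda_1$ depends on $m,D,\sigma$ but not on $\ell$, $S$ or $G$.

Choose $\nu\ge10m^2(1+\Lambda_0\Lambda_1)$, and let $Q_S$ be the average of $Q^\ell$ over the good scales. Then
$$|\Delta F(x,h)-Q_S(h)|\le\Big(\frac1{10}+\frac{m^2}\nu(1+\Lambda_0\Lambda_1)\Big)Q_S(h)\le\frac15Q_S(h).$$
Taking $x=0$ gives $\frac45Q_S\le F\le\frac65Q_S$. Together with (13), these estimates prove (4) for $I=G\times\{1,\dots,N\}$.

Finally, take $S=\{v\}$ and $S=\{v,w\}$. By (14), Lemma 1 and $\varepsilon\le\kappa$,
$$F(\xi_v)\le\tfrac65,\qquad F(\xi_v-\xi_w)\le\tfrac{24}5\kappa\ \text{ if }d(v,w)=1,\qquad F(\xi_v-\xi_w)\ge\tfrac85\ \text{ if }d(v,w)\ge N. \tag{18}$$

5) *Each graph of sufficiently large girth satisfies (9) in a space with the required moduli.*

The essential point is that $\Lambda$ does not depend on $m$. We may therefore first choose $0<\tau\le1/2$ with $\omega(1/\tau)\ge\Lambda^2$. Next we take $m$ from Lemma 3 with $m_0=2N$, and then $g_0$ from 4).

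For every $G$ of girth at least $g_0$, Lemma 3 gives a finite-dimensional normed space. Treating $t\ge\tau$ and $t<\tau$ separately in (5), we see that its moduli satisfy
$$\delta(t)\ge t^2/800\quad(0<t\le2),\qquad \rho(t)\le110\,t^2\omega(1/t)\quad(0<t\le1). \tag{19}$$
By (18) and the comparison $\frac14F\le\|\cdot\|^2\le4F$ on $\Sigma_{2N}$, the map $\varphi(v)=\xi_v/3$ takes values in the unit ball and satisfies (9).

6) *We define $X$ and prove (a), (b) and (c).*

For $i\in\mathbb N$, apply 5) with $D=i$ and $\sigma=2^{-i}$. Denote the resulting constants, spaces and maps by $N_i$, $g_i$, $X_{i,G}$ and $\varphi_{i,G}$. Let $X$ be the $\ell_2$-sum of the countably many spaces $X_{i,G}$, with graphs taken up to isomorphism. Then (c) holds.

By (iii) and (19), all summands satisfy
$$\Delta\|\cdot\|^2(x,h)\ge c'\|h\|^2 \tag{20}$$
with an absolute constant $c'>0$. In any normed space, if $\|x\|=1$ and $\|h\|=s$, then
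$$\Delta\|\cdot\|^2(x,h)\le(1+\rho(s))^2+s^2-1\le2\rho(s)+2s^2 .$$
Fix $0<t\le1$. By (19) and (ii), each summand has $\rho(s)\le110\,\omega(1/t)(s^2+t^2)$ for all $s>0$. Hence each summand satisfies
$$\Delta\|\cdot\|^2(x,h)\le222\,\omega(1/t)\big(\|h\|^2+t^2\|x\|^2\big). \tag{21}$$

Inequalities (20) and (21) pass to the $\ell_2$-sum by addition. The first gives the bound on $\delta_X$. The second gives $\rho_X(t)\le222\,t^2\omega(1/t)\le222\,t^{3/2}$. So (a) holds, and $X$ is uniformly smooth.

Apply (20), and (21) with $t=1/n$, to the successive partial sums of $\sum_{j\le n}\pm x_j$. Since $\omega(n)\le n$, we obtain
$$c'\sum_{j\le n}\|x_j\|^2\le\mathbb E\Big\|\sum_{j\le n}\pm x_j\Big\|^2\le222\,e^{222}\,\omega(n)\sum_{j\le n}\|x_j\|^2 .$$
Now (b) follows from (v).

7) *We prove (d).*

Let $(H_k)$ be graphs with degrees at most $D$ and girth tending to infinity. Choose $v_k\in H_k$ and define
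$$\Psi_k(v)=\big(\varphi_{i,H_k}(v)-\varphi_{i,H_k}(v_k)\big)_i\in X,$$
where $i$ runs over the integers $i\ge D$ for which $H_k$ has girth at least $g_i$. Since $\sum4^{-i}<1$, each $\Psi_k$ is 1-Lipschitz.

For each $i\ge D$, only finitely many $H_k$ have girth below $g_i$. Choose $R_i\ge\max\{i,N_i\}$ larger than their diameters. If $d(v,w)\ge R_i$ in $H_k$, then the $i$-th coordinate occurs in $\Psi_k$, and (9) applies to it. Thus
$$\|\Psi_k(v)-\Psi_k(w)\|^2\ge\tfrac1{25}\,\#\{i\ge D:\ R_i\le d(v,w)\}.$$
This is a coarse embedding into $X$.

The maps $J\varphi_{i,G}$ take values in the unit balls of the summands $X_{i,G}^*$ of $X^*$. By (iv), they satisfy (9) with upper bounds $\sigma_i'\to0$ and a fixed positive lower bound. Restrict $i$ to an infinite set on which $\sum(\sigma_i')^2<\infty$. The same argument then gives a coarse embedding into $X^*$. ∎

We can now answer the Question. Say that $X$ is *dominated by* $Y$ if $\rho_X=O(\rho_Y)$ and $\rho_{X^*}=O(\rho_{Y^*})$ on $(0,1]$. In view of (i), this means that $X$ is at least as smooth and at least as convex as $Y$, up to constants.

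**Theorem 3** Let $Y$ be a uniformly convex and uniformly smooth Banach space of dimension at least two, and fix $(\alpha_n)$ as in (2). The following are equivalent.

(a) $Y$ is 2-uniformly convex and 2-uniformly smooth.

(b) Every space dominated by $Y$ is isomorphic to a Hilbert space.

(c) Every space dominated by $Y$ has property (H).

(d) Every space dominated by $Y$ has property (R).

If these conditions fail, there is a space $X$ dominated by $Y$ in which (3) has no rate of convergence: for every positive sequence $\epsilon_n\to0$, some $x_1\in E(X)$ gives $\sup_n\|x_n\|/\epsilon_n=\infty$.

**Proof** 1) *Condition (a) implies (b), and (b) implies (c) and (d).*

The first implication follows from (i) and Theorem 1. By (iv), a linear isomorphism onto a Hilbert space serves as $U$ in (H). If $X$ is a Hilbert space, then $A$ is self-adjoint on $E(X)$ with spectrum in $[-1,\lambda]$. Hence $\sup_n\|(1-\alpha_n)I+\alpha_nA\|<1$. This gives (R), which is preserved by isomorphisms.

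2) *If (a) fails, some space dominated by $Y$ admits maps as in (9).*

By (i), one of $\rho_Y(t)/t^2$ and $\rho_{Y^*}(t)/t^2$ is unbounded. In the first case put
$$\omega(s)=\max\Big\{1,\ \inf_{0<t\le1/s}\rho_Y(t)/t^2\Big\}.$$
By (ii), $\omega$ is nondecreasing and unbounded, and $t^2\omega(1/t)\le3\rho_Y(t)$ for $t\le1$. The space $X$ of Theorem 2 therefore has $\rho_X=O(\rho_Y)$. By (i) and (ii), it also has $\rho_{X^*}(t)=O(t^2)=O(\rho_{Y^*}(t))$.

In the second case, apply this to $Y^*$ and let $X$ be the dual of the resulting space. Use the maps $J\varphi_{i,G}$ from step 7) above.

In both cases $X$ is dominated by $Y$. Moreover, there is $c_0>0$ with the following property. For every $\sigma>0$ there is $N$ such that, for all large $k$, some map $\varphi:G_k\to B_X$ satisfies (9) with $c_0$ in place of $1/5$.

3) *In this space the iteration (3) has no rate.*

Let $x$ equal $\varphi$ minus its mean on $G_k$, and $0$ on the other graphs. Then $x\in E(X)$ and $\|x-Ax\|^2\le\sigma^2|G_k|$. For large $k$, at least half of the pairs in $G_k$ are at distance at least $N$. Thus
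$$\tfrac12c_0^2|G_k|^2\le\sum_{v,w\in G_k}\|x(v)-x(w)\|^2\le4|G_k|\,\|x\|^2 ,$$
and consequently
$$\|x-Ax\|\le\frac{\sqrt8\,\sigma}{c_0}\,\|x\|,\qquad x\ne0. \tag{22}$$
Since $\sigma$ is arbitrary, $1$ is an approximate eigenvalue of $A$. Every polynomial $p$ with $p(1)=1$ therefore satisfies $\|p(A)\|\ge1$. In (3) we have $x_n=p_n(A)x_1$ with $p_n(1)=1$. The uniform boundedness principle, applied to $p_n(A)/\epsilon_n$, gives the required $x_1$. Taking $\epsilon_n=1/n$ shows that (R) fails.

4) *This space also fails (H).*

Suppose that $U$ exists, with values in a Hilbert space $\mathcal H$. By (iv), $U$ is uniformly continuous, and there is $c_1>0$ such that $\|Ux-Uy\|\ge c_1$ whenever $\|x-y\|\ge c_0$. The proof of (22), applied to the maps $U\varphi$, shows that $1$ is an approximate eigenvalue of $A$ on $E(\mathcal H)$. This contradicts $\lambda<1$. Hence both (c) and (d) fail when (a) fails. ∎

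**Remark 1** Subspaces of quotients of $\theta$-Hilbertian spaces are uniformly curved in the sense of [7], and uniformly curved spaces do not contain expanders coarsely. The spaces of Theorem 2 therefore belong to neither class, although they have cotype 2 and their Euclidean distortion grows as slowly as prescribed. Taking $Y=L_p$, $1<p<\infty$, $p\ne2$, in Theorem 3 shows that (H) and (R), which hold in $L_p$, cannot be derived from the orders of its moduli.
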